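# Hardness of Capacitated Team Orienteering with Split Deliveries

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Capacitated Team Orienteering, a fleet of vehicles with capacity $C$ and length bound $D$ collects profit from customers in a metric space. If the single-vehicle problem can be solved exactly, the greedy algorithm has ratio $e/(e-1)\approx1.582$. We show that this guarantee does not extend to split deliveries when demands may exceed $C$. The problem is then NP-hard to approximate within any factor below $9/(9-5\ln2)>1.626$, even if every feasible route has a constant number of customers. With two customers per route, where the unsplit problem is polynomial, it is NP-hard to approximate within $1.3$.

If the metric is replaced by an arbitrary list of constant-size routes, and every profit is a sufficiently small fraction of the optimum, we determine the threshold. It is $1.819\ldots$, and a randomized algorithm approaches it.

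*Keywords:* Orienteering, Split deliveries, Hardness of approximation

## 1. Introduction

An instance of the Capacitated Team Orienteering Problem (CTOP) consists of a metric $d$ on a node set $V$, terminals $s,t\in V$, profits $\pi$ and demands $r$ on the other nodes (the *customers*), a length bound $D$, a capacity $C$ and a number $M$ of vehicles. Every vehicle follows an $s$–$t$ path of length at most $D$ and delivers at most $C$ units to customers on that path. A customer is *served* if one vehicle delivers its entire demand. The objective is the total profit of the served customers. The case $M=1$ is the Capacitated Orienteering Problem (COP).

In the version with split deliveries (SDCTOP), a demand may be collected from several vehicles, but it still has to be met in full. We put no upper bound on the demands, so a customer may need many vehicle loads.

Bock and Sanità [6] gave a $(3+\varepsilon)$-approximation for COP and approximation schemes for tree and Euclidean metrics. From these they derived constant ratios for CTOP and SDCTOP. We ask how far this passage from one vehicle to a fleet can be improved. For CTOP, an exact algorithm for COP yields the ratio $e/(e-1)$ by greedily choosing one path at a time. One might hope that a careful treatment of split customers gives the same ratio for SDCTOP.

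Our main result is that this is impossible unless P = NP. SDCTOP is NP-hard to approximate within any factor below
$$\frac{9}{9-5\ln 2}=1.626\ldots,$$
on instances where each feasible path has a constant number of customers, so that COP is solved by enumeration (Section 3). On such instances, splitting makes the problem strictly harder to approximate. A simpler reduction gives the bound $3/(3-\ln2)>1.3$ when paths have at most two customers and CTOP itself is polynomial (Section 2).

We also consider the model in which the feasible routes are given as an arbitrary list, with no metric behind them (Section 4). For routes of constant size and profits that are small compared with the optimum, we prove NP-hardness below $1.819\ldots$ and give a matching randomized algorithm. For metric instances with these two properties, the best ratio therefore lies between $1.626$ and $1.820$. We do not close this gap, but any improvement of the upper end must use the metric.

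All three lower bounds use demands larger than $C$. If every demand is at most $C$, our algorithm has ratio $e/(e-1)+\varepsilon$ under the same two assumptions.

### 1.1. Related work

Orienteering without capacities has a $(2+\varepsilon)$-approximation [7]. Blum et al. [5] analyzed the greedy algorithm for several paths, and showed that one path is NP-hard to approximate within $1481/1480$. To our knowledge, such small constants inherited from special cases are the only published lower bounds for SDCTOP.

CTOP was introduced in [3], and further approximation algorithms for it appear in [8]. Archetti et al. [2] introduced SDCTOP. They proved that splitting at most doubles the optimum, a comparison that requires all demands to be at most $C$. Larger demands are studied for split delivery routing in [4].

Our reductions start from Feige's theorem on maximum coverage [11]. Balancing the coverage curve against a second term of the objective is an idea of Guha and Khuller [13]. Kapralov, Post and Vondrák [15] also combine Feige's gap with a second source of loss. Section 3 uses a sparse random lift of a hard instance, a device found for example in [14]. It measures paths by their excess over the distance, as in [5,12], and groups nodes by geometrically decreasing slack, as in [16].

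## 2. A lower bound for two customers per path

We write OPT for the optimal profit, and assume that $M$ is given in unary. Throughout,
$$g(x)=1-e^{-x},\qquad \omega=\frac{1-\ln 2}{2}.$$
The tangents of the concave function $g$ at $\ln2$ and $\ln4$ give
$$g(x)\le \frac x2+\omega,\qquad g(x)\le\frac x4+\frac14+\omega. \tag{1}$$

**Theorem 1** (Feige [11]). *For every $\delta>0$ there are constants $\sigma$ and $f$ for which the following problem is NP-hard. We are given a set $U$ of $n=\sigma k$ elements and a family $\mathcal S$ of $\sigma$-element subsets, with each element in exactly $f$ sets. We must distinguish between two cases.*

* *YES: some $k$ sets partition $U$.*
* *NO: for every $j$, any $j$ sets cover at most $(g(j/k)+\delta)n$ elements.*

These properties of Feige's construction are recorded in [15, Section 2] and [9, Section 4.2]. In [15] the NO case is stated for $j\le c_0k$, with $c_0$ an arbitrary constant and with $(1-1/k)^j$ in place of $e^{-j/k}$. Taking $c_0$ and $k$ large gives the form above.

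We fix such an instance with $\delta\le1/2$. We may assume that $k$ exceeds any given constant. The constants hidden in $O(\delta)$ are absolute. In the NO case, choosing each set $S$ independently with probability $p_S$ and applying Jensen's inequality shows that
$$\frac1n\sum_{u\in U}\prod_{S\ni u}(1-p_S)\ \ge\ \exp\Big(-\frac1k\sum_{S}p_S\Big)-\delta. \tag{2}$$

Each of our reductions has a customer $z_S$ of large demand, called a *hub*, for every $S\in\mathcal S$. Serving a hub forces many vehicles through it, which limits what else they can reach.

**Theorem 2.** *With unrestricted demands, SDCTOP is NP-hard to approximate within any factor below $3/(3-\ln2)$, even in the metric of an unweighted graph with $D=3$.*

When $D=3$ a path has at most two customers, and CTOP reduces to finding a maximum-weight matching with at most $M$ edges.

**Proof.** Take the edges $sz_S$ and $ut$ for all $S\in\mathcal S$ and $u\in U$, and the edges $z_Su$ for $u\in S$. Let $M=n$ and $C=\lceil1/\delta\rceil$. Elements have demand $1$ and profit $2$. Hubs have demand $\sigma(C-1)$ and profit $\sigma$. A feasible path contains at most one hub $z_S$ and one element $u$, and contains both only if $u\in S$.

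In the YES case, we send one vehicle to each element through the hub of its part. The profit is $2n+\sigma k=3n$.

In the NO case, suppose that $\eta k$ hubs are served. At least $(1-\delta)\eta n$ vehicles visit these hubs, so $\eta\le2$. Those vehicles together reach at most $(g(\eta)+\delta)n$ elements, and every other vehicle reaches at most one. By (1), the profit is at most
$$\big(\eta+2g(\eta)+2(1-\eta)+O(\delta)\big)n\le\big(3-\ln2+O(\delta)\big)n.\qquad\square$$

## 3. A lower bound above the greedy ratio

**Theorem 3.** *For every $\varepsilon>0$ there is a constant $b$ such that SDCTOP with unrestricted demands is NP-hard to approximate within $9/(9-5\ln2)-\varepsilon$, even if every feasible path has at most $b$ customers. This holds both for $s=t$ and for $s\ne t$.*

We replace each element in the proof of Theorem 2 by a *block* that is itself hard to cover. The difficulty is that sets cannot simply be represented by paths, because a vehicle can change paths wherever two of them meet. We therefore let intersecting sets advance at very different speeds, and arrange that a vehicle can change speed in one direction only.

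Let $\chi=\sigma f$. By greedy coloring, give each set $S$ a *level* $c(S)\in\{1,\dots,\chi\}$ so that intersecting sets have different levels. Likewise, give each element one of $\chi$ *colors* so that the elements of any set have different colors. Define the constants
$$Q=\lceil\chi^3/\delta\rceil,\qquad W=\chi\lceil24\chi^3/\delta^2\rceil,\qquad B=QW,\qquad L=\lceil B^\chi/\delta\rceil.$$

### 3.1. Points and lines

A *cell* is a pair $(\tau,q)$ with *time* $\tau\in\{0,\dots,L-1\}$ and *rank* $q\in\{0,\dots,Q-1\}$. Each cell contains $W$ *points*, $W/\chi$ of each color.

For each level $c$ and each integer $a$ with $-B^\chi\le a<L$ there is a *line* of level $c$. It passes through the cells
$$\big(a+iB^{c-1},\ \lfloor i/W\rfloor\big),\qquad i=0,\dots,B-1,$$
whose time is in range. There are $L+B^\chi\le(1+\delta)L$ lines of each level, and exactly $W$ of them pass through any given cell.

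For each cell and each level, we choose a bijection between these $W$ lines and the points of the cell. A point *lies on* the lines matched to it, one of each level.

**Lemma 4.** *The bijections can be chosen so that the following holds for every rank $q$, every color and every set $F$ of lines. Let $p_c(\tau)$ be the fraction of the level-$c$ lines through $(\tau,q)$ that belong to $F$. Then the number of points of that rank and color lying on no line of $F$ is at least*
$$\frac W\chi\Big(\sum_{\tau}\prod_{c}\big(1-p_c(\tau)\big)-\delta L\Big).$$

**Proof.** Choose the bijections uniformly and independently. The expected number of such points is the displayed expression without the term $\delta L$.

Reveal the $\chi LW$ values of the bijections of rank $q$ one at a time. Exchanging two values of a bijection changes the count by at most $2$, so the resulting martingale has differences at most $2$. By Azuma's inequality, the bound fails with probability at most
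$$\exp\Big(-\frac{(\delta LW/\chi)^2}{8\chi LW}\Big)\le e^{-3\chi L}.$$
There are at most $Q\chi2^{2\chi L}\le2^{3\chi L}$ choices of rank, color and $F$. A union bound completes the proof. $\square$

This structure has constant size, so suitable bijections can be found by exhaustive search.

### 3.2. An acyclic graph with deadlines

We define a digraph $H$. Its nodes are the pairs $(u,\xi)$, where $u\in U$ and $\xi$ is a point of the same color as $u$. A node has the time and rank of its point. The number of nodes is $N=nLQW/\chi$.

For a set $S$ and a line $\ell$ of level $c=c(S)$, the *track* $(S,\ell)$ consists of the nodes $(u,\xi)$ with $u\in S$ and $\xi$ on $\ell$. Since the elements of $S$ have different colors, distinct nodes of the track have distinct points. Their times therefore differ by at least $B^{c-1}$ and by less than $B^c$. Every node lies in at least one track, and in at most one track of each level.

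We order each track by time and join each node to the next by an arc of level $c$. If the tail has time $\tau$, the arc gets the *deadline* $\tau+B^c$. Along an arc, time increases and rank does not decrease.

A directed path is *timely* if the time of its last node is at most the deadline of each of its arcs. Every nonempty track is a timely path, and every directed path has at most $L$ nodes. Put $m=k(L+B^\chi)$.

**Lemma 5.** *In the YES case, $m$ timely paths cover $H$. In the NO case, for every $x\ge0$, any $xm$ timely paths cover at most $\big(g(x)+3\delta(1+x)\big)N$ nodes.*

**Proof.** In the YES case, take all tracks $(S,\ell)$ with $S$ in the partition.

For the NO case, first consider one timely path. An arc of level greater than $c$ advances time by at least $B^c$, so it cannot come after an arc of level $c$. Thus levels do not increase along the path. Consecutive arcs of equal level belong to the same track. Hence the path consists of at most $\chi$ pieces of tracks, which meet at fewer than $\chi$ junction nodes.

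Call a rank *bad* for the path if some junction has that rank. The nodes of any one rank are consecutive on the path, so they lie in a single track unless the rank is bad. A track has at most $W$ nodes of each rank, so the path has at most $\chi^2W$ nodes in bad ranks.

Now take $j=xm$ timely paths and put $y=j/(kL)\le(1+\delta)x$. Delete from each path its nodes in bad ranks. By the choice of $Q$, this removes at most $j\chi^2W\le\delta yN$ nodes.

Fix a rank $q$. The remaining nodes of rank $q$ lie in a family $\mathcal T$ of at most $j$ tracks. Let $p_S(\tau)$ be the fraction of the lines $\ell$ of level $c(S)$ through $(\tau,q)$ for which $(S,\ell)\in\mathcal T$. A line passes through at most $W$ cells of rank $q$, so
$$\sum_\tau\sum_Sp_S(\tau)\le j.$$

For each $u\in U$, apply Lemma 4 to the color of $u$ and to the set of lines $\ell$ such that $(S,\ell)\in\mathcal T$ for some $S\ni u$. The sets containing $u$ have different levels. Hence the number of nodes of rank $q$ outside all tracks of $\mathcal T$ is at least
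$$\begin{aligned}
\frac W\chi\sum_u\Big(\sum_\tau\prod_{S\ni u}\big(1-p_S(\tau)\big)-\delta L\Big)
&\ge\frac{Wn}\chi\Big(\sum_\tau e^{-\sum_Sp_S(\tau)/k}-2\delta L\Big)\\
&\ge\frac NQ\big(e^{-y}-2\delta\big),
\end{aligned}$$
where we used (2) and then convexity.

Summing over the ranks and restoring the deleted nodes, we find that the paths cover at most $(g(y)+2\delta+\delta y)N$ nodes. The lemma follows from $g(y)\le g(x)+\delta x$ and $y\le2x$. $\square$

### 3.3. The metric

We next enforce all deadlines by a single length bound. The node set consists of a depot $s=t$, the hubs $z_S$, and one block for each $u\in U$. A block is made of two disjoint copies of $H$, and the two copies of a node are called *twins*. Hubs are given time $-1$.

All deadlines are at most $2L$. Let
$$w_\tau=(7L)^{2L-\tau}\quad(-1\le\tau\le2L),\qquad D=14Lw_{-1}.$$
The depot has *height* $h(s)=0$, and a node $v$ of time $\tau$ has height $h(v)=D/2-3Lw_\tau$. Let $d$ be the shortest-path metric of the undirected graph with the following edges:

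* $sz_S$, of length $h(z_S)$;
* $z_Sv$ for every node $v$ in the block of an element of $S$, of length $h(v)-h(z_S)$;
* $vv'$ for every arc $(v,v')$ with deadline $\theta$ in a copy of $H$, of length $h(v')-h(v)+w_\theta$;
* an edge between each pair of twins of time $\tau$, of length $4Lw_\tau$.

**Lemma 6.**

*(a) If $P$ is a timely path and $u\in S$, then some tour of length at most $D$ visits $z_S$ and both copies of $P$ in the block of $u$.*

*(b) A tour of length at most $D$ enters at most one block. If it enters the block of $u$, then its nodes in that block are covered by two timely paths, each within a copy of $H$, and every hub $z_S$ on the tour satisfies $u\in S$.*

**Proof.** (a) Let $P$ end at time $\tau$. Go from $s$ through $z_S$, follow one copy of $P$, and cross the twin edge at its end. Return along the other copy and through $z_S$. The length is at most
$$(D-6Lw_\tau)+2Lw_\tau+4Lw_\tau=D.$$

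(b) Expand a tour that enters a block into a closed walk in the graph. Let $v$ be a node of largest time $\tau$ on the walk. Cut the walk at $v$, and view the two parts as walks from $s$ to $v$.

The *excess* of a step is its length minus the height it gains. Excesses are nonnegative, and their sum over the two walks is at most $D-2h(v)=6Lw_\tau$. This rules out the following steps.

* A step down to $s$ has excess $8Lw_{-1}$.
* A step down to any other node has excess at least $6L(w_{\tau-1}-w_\tau)>6Lw_\tau$.
* An arc with deadline below $\tau$, or a twin edge of time below $\tau$, has excess at least $w_{\tau-1}=7Lw_\tau$.

Moreover, twin edges of time $\tau$ are traversed at most once in total.

So each of the two walks goes from $s$ to a hub and then follows a timely path in a block adjacent to that hub. One of them may finish with a twin edge into $v$, in which case $v$ lies on the timely path of the other. This proves (b). $\square$

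A tour whose closed walk enters no block contains at most one hub, since $4h(z_S)>D$. Hence every feasible tour has at most $b=2L+2$ customers.

### 3.4. Proof of Theorem 3

Let $M=nm$ and $C=\lceil2L/\delta\rceil$. Block nodes have demand $1$ and profit $4$, so each block is worth $8N$. Hubs have demand $\sigma m(C-2L)$ and profit $\sigma N$. The construction takes polynomial time.

In the YES case, send $m$ vehicles to each block through the hub of its part in the partition. By Lemmas 5 and 6(a), they can visit the whole block. Each vehicle needs at most $2L$ units for block nodes and delivers $C-2L$ units to the hub. All blocks and $k$ hubs are served, and the profit is $8Nn+\sigma Nk=9Nn$.

In the NO case, consider a solution that serves $\eta k$ hubs. At least
$$\eta k\sigma m\,\frac{C-2L}{C}\ge(1-\delta)\eta M$$
vehicles visit served hubs, so $\eta\le2$. Call $u\in U$ *open* if it lies in a set whose hub is served, and *closed* otherwise. By Theorem 1 and (1), the fraction $\alpha$ of open elements satisfies
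$$\alpha\le\eta/2+\omega+\delta.$$

Let $x_um$ be the number of vehicles that enter the block of $u$. By Lemma 6(b), a vehicle that visits a served hub cannot enter the block of a closed element. Therefore
$$\sum_ux_u\le n,\qquad\sum_{u\text{ closed}}x_u\le(1-\eta+2\delta)n.$$

The visited nodes of the block of $u$ are covered by $2x_um$ timely paths, distributed over two copies of $H$. By Lemma 5 and concavity, they form at most a fraction $g(x_u)+3\delta(1+x_u)$ of the block. We apply the first inequality of (1) to closed elements and the second to open ones:
$$\frac1n\sum_ug(x_u)\le\frac14+\frac{1-\eta+2\delta}4+\frac\alpha4+\omega\le\frac12-\frac\eta8+\frac{5\omega}4+O(\delta).$$

The blocks thus yield at most $(4-\eta+10\omega+O(\delta))Nn$, and the hubs yield $\eta Nn$. The total is at most
$$\big(4+10\omega+O(\delta)\big)Nn=\big(9-5\ln2+O(\delta)\big)Nn.$$
Choosing $\delta$ small proves the theorem for $s=t$. For distinct terminals, attach $t$ to $s$ by an edge of length $1$ and increase $D$ by $1$. $\square$

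## 4. The threshold for listed routes

In *SDCTOP with listed routes*, the metric and the length bound are replaced by an explicit family of customer sets, called *routes*. Each vehicle chooses a route, with repetition allowed, and may deliver to any of its customers. Metric instances with a bounded number of customers per path are a special case.

Call an instance *$(b,\gamma)$-bounded* if each route has at most $b$ customers and each profit is at most $\gamma\,\mathrm{OPT}$. In the instances of Section 3, any $k$ hubs can be served together. They are therefore $(b,\gamma)$-bounded once $k\ge1/\gamma$.

Let $\beta=0.5496\ldots$ be the solution of
$$\beta=g(1-\beta/e),$$
so that $1/\beta=1.819\ldots$.

**Theorem 7.** *Consider SDCTOP with listed routes and unrestricted demands.*

*(a) For every $\varepsilon>0$ there is a $b$ such that, for every $\gamma>0$, it is NP-hard to approximate $(b,\gamma)$-bounded instances within $1/\beta-\varepsilon$.*

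*(b) For all $\varepsilon>0$ and $b$ there are a $\gamma>0$ and a randomized polynomial-time algorithm whose expected profit on $(b,\gamma)$-bounded instances is at least $(\beta-\varepsilon)\mathrm{OPT}$. If all demands are at most $C$, then $\beta$ can be replaced by $1-1/e$.*

### 4.1. The lower bound

Take a regular graph on $U$ of constant degree $\Delta$ whose transition matrix has all nontrivial eigenvalues at most $\delta/f$ in absolute value. Such a graph can be built in polynomial time [1]. Let $\Omega$ be the set of its walks $(u_1,\dots,u_f)$. For any $A_1,\dots,A_f\subseteq U$, a uniformly random walk satisfies
$$\Pr[u_i\in A_i\text{ for all }i]\ge\prod_i\frac{|A_i|}n-\delta. \tag{3}$$
Indeed, replacing one of the $f-1$ transition matrices by the averaging matrix changes this probability by at most $\delta/f$.

The customers are the hubs and the pairs in $U\times\Omega$. Number the sets containing $u$ as $S_1(u),\dots,S_f(u)$. For $S,S'\in\mathcal S$, the route $R(S,S')$ contains $z_S$ and every pair $(u,(u_1,\dots,u_f))$ such that $S=S_i(u)$ and $u_i\in S'$ for some $i$. It has $b_0=\sigma^2\Delta^{f-1}$ pairs.

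Let $M=k^2$ and $C=\lceil b_0/\delta\rceil$. The pairs have unit demands and share a total profit of $1$ equally. A hub has demand $k(C-b_0)$ and profit $\varphi/k$, where $\varphi=(1-\beta)/e$. (Rounding $\varphi$ and scaling makes the profits integral, at a cost of $O(\delta)$.) Any $k$ hubs can be served together, so the instance is $(b_0+1,\gamma)$-bounded for large $k$.

In the YES case, the routes $R(S,S')$ with both sets in the partition collect $1+\varphi$.

In the NO case, suppose that $\eta k$ hubs are served and that $x_Sk$ vehicles use routes $R(S,\cdot)$. Then $\sum_Sx_S\le k$. Let $p_S$ be the fraction of $U$ covered by the sets $S'$ for which $R(S,S')$ is used. We always have $p_S\le x_S$.

If $z_S$ is served, then $x_S\ge1-\delta$, and in particular $\eta\le2$. The function $x-g(x)$ is increasing and $1$-Lipschitz for $x\ge0$, and equals $1/e$ at $x=1$. So for a served hub,
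$$p_S\le g(x_S)+\delta\le x_S-1/e+2\delta.$$
It follows that $\frac1k\sum_Sp_S\le1-\eta/e+4\delta$. By (3) and (2), the profit is at most
$$\varphi\eta+g(1-\eta/e)+O(\delta).$$
The function $\varphi\eta+g(1-\eta/e)$ is concave, and its derivative vanishes at $\eta=\beta$. Its maximum is therefore $\beta(1+\varphi)$. This proves Theorem 7(a). $\square$

### 4.2. A matching algorithm

Scale the demands so that $C=1$, and delete customers that lie on no route. Let $1/\varepsilon\ge10$ be an integer, and put
$$\Gamma=4/\varepsilon^2,\qquad K=\Gamma/\varepsilon^2+1/\varepsilon+1,\qquad\gamma=\varepsilon^4/(bK).$$
Since $\mathrm{OPT}\le Mb\gamma\,\mathrm{OPT}$, we have $M\ge K/\varepsilon^4$. A customer is *large* if its demand exceeds $\Gamma$, and *small* otherwise.

**Lemma 8.** *The customers of an optimal solution can be served by at most $(1+3\varepsilon)M$ vehicles, divided into groups of at most $K$ vehicles, so that:*

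* *each served small customer receives its whole demand from one group;*
* *each group delivers to at most one large customer, and gives it at most one unit.*

**Proof.** Consider the bipartite graph of positive deliveries between vehicles and served customers. By shifting amounts around cycles, as in [10], we may assume that it is a forest. Root each tree at a vehicle. Each of the following three steps adds at most $\varepsilon M$ vehicles.

First, serve every small customer with more than $\Gamma/\varepsilon$ children by a new group of $\Gamma$ vehicles, and remove it from the forest.

Second, there are at most $M/\Gamma$ large customers in the forest. For each of them, hand the delivery of its parent to a new vehicle, which forms its own group. Then remove the large customers from the forest. In each remaining tree, only the root may still deliver to a large customer, namely to its former parent.

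Third, while some vehicle has at least $1/\varepsilon$ vehicles below it, choose a lowest such vehicle $i$. Each child of $i$ has at most $\Gamma/\varepsilon^2$ vehicles below it. Take a minimal set of children with at least $1/\varepsilon$ vehicles below them in total. Detach their subtrees, and let a new copy of $i$ take over its deliveries to these children. This creates a group of at most $K$ vehicles, and removes at least $1/\varepsilon$ vehicles from the forest.

The remaining trees have at most $1/\varepsilon$ vehicles each and form the remaining groups. $\square$

A *team* $T$ consists of $|T|\in\{1,\dots,K\}$ routes, a set $A_T$ of small customers that vehicles on these routes can serve together, and a label $z_T$. The label is either a large customer or the symbol $0$. For $z_T\ne0$, let $a_T$ be the largest amount, capped at $1$, that the team can deliver to $z_T$ while serving $A_T$. There are polynomially many teams, and they can be listed by flow computations.

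We solve the following linear program in nonnegative variables. Here $v$ ranges over small customers, $z$ ranges over labels, and $y_0=1$.
$$\begin{aligned}
\max\quad&\sum_{z\ne0}\pi(z)y_z+\sum_v\pi(v)w_v\\
\text{s.t.}\quad&\sum_T|T|x_T\le(1+3\varepsilon)M,\\
&\sum_{T:z_T=z}a_Tx_T\ge r(z)y_z,\quad\sum_{T:z_T=z}|T|x_T\le\varepsilon^3My_z,\quad y_z\le1\qquad(z\ne0),\\
&w_{zv}\le y_z,\quad w_{zv}\le\sum_{T:z_T=z,\ v\in A_T}x_T,\quad w_v=\sum_zw_{zv}\le1.
\end{aligned}$$

In the solution of Lemma 8, at most $2/\varepsilon^3$ large customers are supplied by groups with more than $\varepsilon^3M$ vehicles in total. Giving up these customers and relabeling their groups by $0$ yields a feasible point. So the LP value is at least $(1-2\gamma/\varepsilon^3)\mathrm{OPT}\ge(1-\varepsilon)\mathrm{OPT}$.

Let $\rho=1-5\varepsilon$. We round as follows, making all random choices independently.

1. For each team $T$, take a Poisson number of copies that serve only $A_T$. The mean is $\rho x_T$ if $z_T=0$, and $\rho(1-\beta)x_T$ otherwise.
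2. Select each large customer $z$ with probability $\rho\beta y_z$. If $z$ is selected, take a Poisson number of copies, with mean $x_T/y_z$, of every team $T$ with label $z$. Each copy serves $A_T$ and brings $a_T$ units for $z$. Add as many single vehicles as are needed to complete the demand of $z$.
3. If the total number $X$ of vehicles exceeds $M$, return the empty solution.

*Profit before Step 3.* A large customer $z$ is served with probability $\rho\beta y_z$. A small customer $v$ is missed with probability at most
$$e^{-\rho w_{0v}}\prod_{z\ne0,\ y_z>0}e^{-\rho(1-\beta)w_{zv}}\Big(1-\rho\beta y_z\,g(w_{zv}/y_z)\Big)\le e^{-\rho(1-\beta/e)w_v},$$
because $g(x)\ge(1-1/e)x$ on $[0,1]$. By concavity, $v$ is served with probability at least $\rho w_v\,g(1-\beta/e)=\rho\beta w_v$. The expected profit is thus at least $\rho\beta(1-\varepsilon)\mathrm{OPT}$. If there are no large customers, the product is empty and we obtain $1-1/e$ in place of $\beta$.

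*Number of vehicles.* Suppose that $z$ is selected, and let $\nu_z=\sum_{T:z_T=z}|T|x_T/y_z\le\varepsilon^3M$. The number of vehicles in its teams has mean $\nu_z$ and variance at most $K\nu_z$. The amount they bring for $z$ has a mean $\mu$ with $\Gamma<r(z)\le\mu\le\nu_z$, and variance at most $\mu$. So the number of single vehicles added has expectation at most $1+\sqrt\mu\le\varepsilon\nu_z$, and it never exceeds $\nu_z+1$. Adding the independent contributions gives
$$\mathbb E X\le\rho(1+\varepsilon)(1+3\varepsilon)M\le(1-\varepsilon)M,\qquad\operatorname{Var}X=O\big((\varepsilon^3M+K)M\big)=O(\varepsilon^3M^2).$$

*Loss in Step 3.* Suppose that $X>M$. Each team has at most $M/2$ vehicles, and each selected $z$ can be served on its own by $\lceil r(z)\rceil\le M/2$ vehicles. These pieces use at most $2X$ vehicles in total, so they can be packed into at most $5X/M$ feasible solutions. The discarded profit is therefore at most $(5X/M)\,\mathrm{OPT}$.

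When $X>M$ we also have $X-\mathbb EX\ge\varepsilon X$, and hence $X/M\le(X-\mathbb EX)^2/(\varepsilon M)^2$. The expected loss is at most
$$\frac{5\operatorname{Var}X}{(\varepsilon M)^2}\,\mathrm{OPT}=O(\varepsilon)\,\mathrm{OPT}.$$
Rescaling $\varepsilon$ proves Theorem 7(b). $\square$
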